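\documentclass[reqno]{amsart}
\usepackage{amsthm,amssymb}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\p}{\partial}
\newcommand{\ps}{\partial^{\sharp}}
\newcommand{\bx}{\bar x}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator*{\Limsup}{Lim\,sup}

\begin{document}

\title[Least Gradient Limits]{Least Gradient Limits in the Smoothing of Lipschitz Functions:
Existence in the Plane, Failure in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
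Burke and Hoheisel showed that the limits of the gradients of an epi-smoothing function include all
limiting subgradients, and that further limits can be avoided for convex composite functions under
a constraint qualification. We ask how far these results can be improved for locally Lipschitz
functions and smoothing functions that converge locally uniformly. In two variables we find the
exact answer. The unavoidable limits are the limiting subgradients, the limiting supergradients, and
the tilts that create a mountain pass, and a single smoothing function avoids all other limits at all
points. In every sufficiently large dimension no answer of this kind exists. There we construct a
semialgebraic Lipschitz function, analytic off the origin, and a sphere of vectors each of which can
be avoided at the origin, although every epi-smoothing function that is gradient consistent off the
origin produces one of them.
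\end{abstract}

\keywords{smoothing method, gradient consistency, epi-convergence, Moreau envelope, obstacle
problem, mountain pass, disk bundle}

\maketitle

\section{Introduction}\label{sec:intro}

A smoothing method replaces a nondifferentiable function $f$ by differentiable functions
$s(\cdot,\mu)$ that tend to $f$ as $\mu\downarrow0$, and computes approximate stationary points of
these \cite{BeT12,BuH13,Che12,ENW95}. At a cluster point $\bx$ it delivers the condition
$0\in G_s(\bx)$, where
\[
G_s(\bx):=\Limsup_{x\to\bx,\ \mu\downarrow0}\nabla_xs(x,\mu)
\]
is the \emph{gradient limit} of $s$. One therefore wants $G_s$ to be small. Burke and Hoheisel
\cite[Lemma 3.4]{BuH13} proved that epi-convergence forces $G_s(\bx)$ to contain the limiting
subdifferential $\p f(\bx)$. Using the infimal convolutions of Beck and Teboulle \cite{BeT12}, they
achieved
\begin{equation}\label{eq:gc}
G_s(\bx)=\p f(\bx)
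\end{equation}
for convex functions, and for convex composite functions under the basic constraint qualification
\cite[Corollary 5.8]{BuH13}. These functions are subdifferentially regular. For an arbitrary locally
Lipschitz function, mollification gives $G_s(\bx)\subset\conv\p f(\bx)$ \cite{ENW95,RoW98}, which is
gradient consistency in the sense of Chen \cite{Che12}. Our subject is the gap between the two
bounds. How far can the lower one be raised, and does some smoothing function attain the result?

We study this for locally Lipschitz $f$ and for smoothing functions that converge locally
uniformly. Every epi-smoothing function whose gradient limits are bounded sets is of this kind, so
all gradient consistent ones are covered. There are two main results.

\emph{In the plane a least gradient limit always exists} (Theorem \ref{th:plane}). At $\bx$ it is the set
\[
\p f(\bx)\ \cup\ \big(-\p(-f)(\bx)\big)\ \cup\
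\{v\mid \bx \text{ is a mountain pass of } f-\ip v\cdot\},
\]
and one smoothing function attains it at all points simultaneously. This identifies the locally
Lipschitz functions of two variables for which \eqref{eq:gc} can be achieved.

\emph{In all sufficiently large dimensions a least gradient limit need not exist} (Theorem
\ref{th:high}), even for $f(x)=\|x\|\,p(x/\|x\|)$ with $p$ a polynomial. So no subdifferential,
however defined, is both a lower bound for all these smoothing functions and attained by one of them.

Gradient limits of uniform approximations go back to Warga's derivate containers \cite{War76}. That
they contain both subgradients and supergradients is known from work of Kruger and Mordukhovich,
see \cite[Chapter 2]{Mor06}. Czarnecki and Rifford \cite{CzR06} analyzed an example of Warga in
which part of $\conv\p f$ is missed, and proved that all of $\conv\p f$ can always be attained.
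Vichery \cite{Vic13} obtained a lower bound from the homology of sublevel sets. Our lower bound is
an elementary instance of the same principle and we do not claim it as new. The new statements, as
far as we know, are that it is attained in the plane and that no bound can be attained in general.

Section \ref{sec:prelim} collects definitions and two short lemmas, and Section \ref{sec:lower} proves
the lower bound. In Section \ref{sec:plane} we attain it in the plane by stretching a membrane
between two Moreau envelopes. Section \ref{sec:high} derives the high-dimensional example from an
exotic disk bundle of Hatcher.

\emph{Notation:} We write $\|\cdot\|$ for the Euclidean norm, $\B(x,r)$ and $\overline\B(x,r)$ for
open and closed balls, $S^{n-1}$ for the unit sphere of $\R^n$ and $D^n$ for its closed unit ball.
The oscillation $\osc_A u$ is $\sup_Au-\inf_Au$, and $t_+:=\max\{t,0\}$. Inequalities for the
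Laplacian $\Delta$ are meant in the sense of distributions. Limits of sets are those of
\cite[Chapter 4]{RoW98}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $f:\R^n\to\R$ is locally Lipschitz. A vector $v$ is a \emph{regular subgradient} of $f$
at $x$ if $f(y)\ge f(x)+\ip v{y-x}+o(\|y-x\|)$. The set $\p f(\bx)$ consists of all limits of regular
subgradients at points tending to $\bx$. We put
\[
\p^+f(\bx):=-\p(-f)(\bx),\qquad \p^0f(\bx):=\p f(\bx)\cup\p^+f(\bx).
\]
These three mappings have nonempty values and closed graphs, and they are locally bounded
\cite[Chapters 8 and 9]{RoW98}.

\begin{definition}[Smoothing functions]
Following \cite{BuH13}, we call $s:\R^n\times(0,\infty)\to\R$ an \emph{epi-smoothing function} for
$f$ if each $s(\cdot,\mu)$ is $C^1$ and $s(\cdot,\mu)$ epi-converges to $f$ as $\mu\downarrow0$. If
the convergence is locally uniform, $s$ is a \emph{uniform smoothing function}.
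\end{definition}

No regularity in $\mu$ is required. Hence a sequence of approximations may be regarded as a
smoothing function that is piecewise constant in $\mu$. The mapping $G_s$ always has a closed graph.

\begin{lemma}[{\cite[Lemma 3.4]{BuH13}}]\label{lem:BH}
If $s$ is an epi-smoothing function for $f$, then $\p f(\bx)\subset G_s(\bx)$ for all $\bx$.
\end{lemma}

The next lemma explains why uniform smoothing functions are the relevant ones here.

\begin{lemma}\label{lem:unif}
Let $s$ be an epi-smoothing function for $f$ with $G_s(\bx)$ bounded. Then, on some neighborhood of
$\bx$, the gradients $\nabla_xs(\cdot,\mu)$ are uniformly bounded for small $\mu$, and
$s(\cdot,\mu)\to f$ uniformly.
\end{lemma}

\begin{proof}
Let $G_s(\bx)\subset\B(0,R)$. Suppose that $\|\nabla_xs(x^k,\mu_k)\|\to\infty$ with $x^k\to\bx$ and
$\mu_k\downarrow0$. Lemma \ref{lem:BH}, applied to the sequence $s(\cdot,\mu_k)$, gives points
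$y^k\to\bx$ with $\|\nabla_xs(y^k,\mu_k)\|<R$ along a subsequence. Somewhere on the segment
$[x^k,y^k]$ the gradient has norm $R$. Thus $G_s(\bx)$ contains a vector of norm $R$, a
contradiction. So the functions are equi-Lipschitz near $\bx$ for small $\mu$. For such functions
epi-convergence implies pointwise, and hence uniform, convergence.
\end{proof}

We also need the familiar fact that a lower bound on subgradients yields curves of descent.

\begin{lemma}\label{lem:descent}
Let $\varphi$ be locally Lipschitz and $\delta>0$, and suppose that $\|\xi\|>\delta$ whenever
$\xi\in\p\varphi(y)$ and $y\in\overline\B(x,\rho)$. Then there is a $1$-Lipschitz curve
$\gamma:[0,\rho]\to\R^n$ with $\gamma(0)=x$ and $\varphi(\gamma(t))\le\varphi(x)-\delta t$ for all $t$.
\end{lemma}

\begin{proof}
Let $h=\rho/m$ and $\overline\B(y,h)\subset\overline\B(x,\rho)$. By the sum rule
\cite[Exercise 10.10]{RoW98}, a minimizer $y'$ of $\varphi+\delta\|\cdot-y\|$ over
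$\overline\B(y,h)$ cannot be an interior point. Hence $\|y'-y\|=h$ and
$\varphi(y')\le\varphi(y)-\delta h$. Take $m$ such steps from $x$, join the points by segments, and
let $m\to\infty$ using the Arzel\`a--Ascoli theorem.
\end{proof}

\section{Unavoidable Limits of Gradients}\label{sec:lower}

The following notion is a variant of Hofer's points of mountain pass type \cite{Hof85}.

\begin{definition}[Mountain pass]
A point $\bx$ is a \emph{mountain pass} of a continuous function $\varphi$ if, for some open ball $D$
centered at $\bx$, it lies in the closures of two different components of
$\{x\in D\mid\varphi(x)<\varphi(\bx)\}$. We set
\[
\ps f(\bx):=\p^0f(\bx)\cup\{v\mid\bx\text{ is a mountain pass of }f-\ip v\cdot\}.
\]
\end{definition}

\begin{proposition}\label{prop:lower}
If the functions $s(\cdot,\mu)$ are $C^1$ and converge to $f$ uniformly on a neighborhood of
$\bx\in\R^n$, then $\ps f(\bx)\subset G_s(\bx)$.
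\end{proposition}

\begin{proof}
Patching $s$ with mollifications of $f$ by a fixed cutoff function, we may assume that $s$ is a
uniform smoothing function. Lemma \ref{lem:BH} for $s$ and $-s$ gives $\p^0f(\bx)\subset G_s(\bx)$.

Now let $v\notin G_s(\bx)$, $\varphi:=f-\ip v\cdot$ and $c:=\varphi(\bx)$, and let $D$ be an open
ball centered at $\bx$. There are $\delta,\rho,L>0$ such that $\B(\bx,\rho)\subset D$ and, on
$\B(\bx,\rho)$, the function $\varphi$ is $L$-Lipschitz and $\|\nabla_xs(\cdot,\mu)-v\|\ge\delta$ for
small $\mu$. Choose $r>0$ with $r+4Lr/\delta<\rho$. It suffices to join any two points
$a,b\in\B(\bx,r)\cap\{\varphi<c\}$ within $D\cap\{\varphi<c\}$.

Take $\eta>0$ with $2\eta<c-\max\{\varphi(a),\varphi(b)\}$, so that $2\eta<Lr$. Fix a small $\mu$ for
which $w:=s(\cdot,\mu)-\ip v\cdot$ is within $\eta$ of $\varphi$ on $\B(\bx,\rho)$. A partition of
unity gives a smooth vector field $X$ on this ball with $\|X\|\le1$ and
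$\ip{\nabla w}X\le-\delta/2$. Let the segment $[a,b]$ flow along $X$ for the time $4Lr/\delta$. It
stays in the ball. On the trajectories of $a$ and $b$ we have
$\varphi\le\max\{\varphi(a),\varphi(b)\}+2\eta<c$. On the final image of the segment we have
$\varphi\le c+Lr+2\eta-2Lr<c$. These three arcs join $a$ to $b$.
\end{proof}

Mountain passes do enlarge the bound.

\begin{example}\label{ex:saddle}
Let $f(x)=(x_1^2-x_2^2)/\|x\|$ on $\R^2$, with $f(0)=0$. Off the origin,
$\|\nabla f\|^2=\cos^22\theta+4\sin^22\theta\ge1$ in polar coordinates. Neither $f$ nor $-f$ has a
regular subgradient at $0$. Hence $\p f=\p^+f$ everywhere and $0\notin\p^0f(0)$. But the origin is a
mountain pass of $f$, so $0\in\ps f(0)$.
\end{example}

Mollification does not attain the bound in general, whatever the kernel.

\begin{example}\label{ex:moll}
For $K>0$ let $f_K(x)=\min\{\|x\|,\,K|x_2|-x_1\}$ on $\R^2$. The set $\{f_K<0\}$ is convex, so the
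origin is not a mountain pass. Regular subgradients of $\pm f_K$ at $0$ have norm at least $1$.
Those at $x\ne0$ depend only on $x/\|x\|$ and satisfy $\ip\xi x=\pm f_K(x)$. They could therefore
tend to zero only as $x/\|x\|$ approaches a zero of $f_K$, and there $\nabla f_K=(-1,\pm K)$. Thus
$0\notin\ps f_K(0)$.

Fix a smooth, compactly supported probability density $\theta$. As $K\to\infty$, dominated
convergence shows that $\theta*f_K$ tends locally uniformly to the coercive function
$\theta*\|\cdot\|$. So for large $K$ it has a local minimizer $z$. By homogeneity, the mollification
of $f_K$ at scale $\mu$ is $s(x,\mu)=\mu(\theta*f_K)(x/\mu)$. It is stationary at $\mu z$, and so
$0\in G_s(0)$.
\end{example}

\section{Smoothing via Obstacle Problems}\label{sec:plane}

In this section $n=2$. Until Theorem \ref{th:plane} we assume that
\begin{enumerate}
\item[(A)] $f:\R^2\to\R$ is bounded and $L$-Lipschitz with $L>0$, and $\Omega$ is an open disk.
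\end{enumerate}
Let $e_\mu f(x):=\min_y\{f(y)+\frac1{2\mu}\|x-y\|^2\}$ be the Moreau envelope. We use the obstacles
\[
\alpha:=-e_\mu(-f)-L^2\mu,\qquad\beta:=e_\mu f+L^2\mu .
\]
Since $f-L^2\mu/2\le e_\mu f\le f$ and $e_\mu f-\frac1{2\mu}\|\cdot\|^2$ is concave, and likewise for
$-f$, we have
\begin{equation}\label{eq:obst}
f-L^2\mu\le\alpha<f<\beta\le f+L^2\mu,\qquad\Delta\alpha\ge-2/\mu,\qquad\Delta\beta\le2/\mu .
\end{equation}
Our approximation solves the obstacle problem between $\alpha$ and $\beta$. Combining the two
envelopes is an idea of Lasry and Lions \cite{LaL86}, and Zhong \cite{Zho26} minimizes energies
between regularized obstacles to approximate monotone Sobolev functions. The penalization below is
that of Lewy and Stampacchia, see \cite[Chapter IV]{KiS80}.

We use one elliptic estimate (\cite[Theorem 3.9]{GiT01} and mollification). If $u$ is bounded and
$|\Delta u|\le A$ on $\B(x,2r)$, then $u$ is $C^1$, and for $y,z\in\B(x,r)$ with $y\ne z$,
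\begin{equation}\label{eq:ell}
r\|\nabla u(y)\|+r^{3/2}\frac{\|\nabla u(y)-\nabla u(z)\|}{\|y-z\|^{1/2}}
\le C\Big(\osc_{\B(x,2r)}u+r^2A\Big),
\end{equation}
where $C$ is an absolute constant.

\begin{lemma}\label{lem:obst}
For every $\mu>0$ there is $u_\mu\in C^1(\Omega)$ with the following properties:
\begin{itemize}
\item[a)] $|u_\mu-f|\le L^2\mu$ and $|\Delta u_\mu|\le2/\mu$.
\item[b)] For each $x\in\Omega$, either $u_\mu$ is harmonic near $x$, or
$\nabla u_\mu(x)\in\p^0f(y)$ for some $y\in\overline\B(x,L\mu)$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $p_j(t):=\frac2\mu\min\{1,jt_+\}$ and $P_j(t):=\int_0^tp_j$. The convex functional
\[
\int_\Omega\tfrac12\|\nabla u\|^2+P_j(u-\beta)+P_j(\alpha-u)
\]
has a minimizer $u^j$ over $f+H^1_0(\Omega)$, and
$\Delta u^j=p_j(u^j-\beta)-p_j(\alpha-u^j)$. In particular $|\Delta u^j|\le2/\mu$. The function
$\zeta:=(u^j-\beta-1/j)_+$ lies in $H^1_0(\Omega)$, and $\Delta u^j=2/\mu$ where $\zeta>0$. By
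\eqref{eq:obst},
\[
\int_\Omega\|\nabla\zeta\|^2=\int_\Omega\ip{\nabla u^j-\nabla\beta}{\nabla\zeta}
\le-\frac2\mu\int_\Omega\zeta+\frac2\mu\int_\Omega\zeta=0 .
\]
Hence $u^j\le\beta+1/j$, and in the same way $u^j\ge\alpha-1/j$. By \eqref{eq:ell}, a subsequence
converges in $C^1_{\rm loc}(\Omega)$ to a function $u_\mu$. It lies between $\alpha$ and $\beta$,
satisfies a), and is harmonic on the open set $\{\alpha<u_\mu<\beta\}$.

Suppose that $u_\mu(x)=\beta(x)$, and let $y$ attain the minimum defining $e_\mu f(x)$. Then
$u_\mu\le f(y)+\frac1{2\mu}\|\cdot-y\|^2+L^2\mu$ with equality at $x$. Therefore
$\nabla u_\mu(x)=(x-y)/\mu$. By the minimality of $y$, this vector belongs to $\p f(y)$, so its norm
is at most $L$. The case $u_\mu(x)=\alpha(x)$ is symmetric and gives an element of $\p^+f(y)$.
\end{proof}

We shall examine $u_\mu$ at scale $\mu$. Given positive constants $\delta$ and $\Lambda$, let
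$\mathcal W$ be the set of all $W\in C^1(\R^2)$ such that
\begin{itemize}
\item[(i)] $|\Delta W|\le2$;
\item[(ii)] $\delta r-2L^2\le\osc_{\overline\B(z,r)}W\le2\Lambda r+2L^2$ for all $z\in\R^2$ and $r>0$;
\item[(iii)] $W$ is harmonic on the open set $\{\|\nabla W\|<\delta\}$.
\end{itemize}
This class has a Liouville property.

\begin{lemma}\label{lem:liouville}
Let $W\in\mathcal W$. Then $W$ is not constant on any nonempty open set, and it is unbounded on every
component of $\{W>0\}$ and of $\{W<0\}$.
\end{lemma}

\begin{proof}
By (iii) and the analyticity of harmonic functions, the interior of $\{\nabla W=0\}$ is closed. By
(ii) it is not $\R^2$, so it is empty. This is the first assertion. With (iii) and the strong maximum
principle, it shows that no member of $\mathcal W$ has a local maximum.

The class $\mathcal W$ is invariant under translations, addition of constants and change of sign,
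and it is closed in $C^1_{\rm loc}$. By \eqref{eq:ell}, its members are Lipschitz, and those
vanishing at $0$ form a compact set in $C^1_{\rm loc}$. Suppose that $m:=\sup_SW<\infty$ for a
component $S$ of $\{W>0\}$, and take $z^j\in S$ with $W(z^j)\to m$. Since $m>0$ and $W$ is Lipschitz,
there is $r>0$ with $\B(z^j,r)\subset S$ for large $j$. A cluster point of the functions
$W(z^j+\cdot)-W(z^j)$ then belongs to $\mathcal W$ and has a local maximum at $0$, which is
impossible. For $\{W<0\}$, consider $-W$.
\end{proof}

The next result is the heart of the matter. It shows that a saddle in the harmonic part of $u_\mu$
always comes from a mountain pass.

\begin{proposition}\label{prop:upper}
Let $\mu_k\downarrow0$, $x^k\to\bx\in\Omega$ and $\nabla u_{\mu_k}(x^k)\to v$. Then $v\in\ps f(\bx)$.
\end{proposition}

\begin{proof}
Assume that $v\notin\p^0f(\bx)$. We show that $\bx$ is a mountain pass of $\varphi:=f-\ip v\cdot$.
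Since $\gph\p^0f$ is closed, there are $\delta>0$ and a disk $D=\B(\bx,2\rho)\subset\Omega$ with
\begin{equation}\label{eq:slope}
\|\xi\|>\delta\qquad\text{for all }\xi\in\p^0\varphi(y),\ y\in D.
\end{equation}
In particular, $\varphi$ has no local maximum in $D$.

\emph{Step 1: Rescaling.} Put $w_k:=u_{\mu_k}-\ip v\cdot$ and $c_k:=w_k(x^k)$, so that
$c_k\to\varphi(\bx)$. Define
\[
W_k(z):=\frac{w_k(x^k+\mu_kz)-c_k}{\mu_k},\qquad
\Phi_k(z):=\frac{\varphi(x^k+\mu_kz)-c_k}{\mu_k}.
\]
Then $|W_k-\Phi_k|\le L^2$ and $|\Delta W_k|\le2$, and $\Phi_k$ is Lipschitz with constant
$\Lambda:=L+\|v\|$. By \eqref{eq:ell} we may assume that $W_k\to W$ in $C^1_{\rm loc}(\R^2)$. We have
$W(0)=0$ and $\nabla W(0)=0$.

We claim that $W\in\mathcal W$. Property (i) and the upper bound in (ii) are clear. For fixed $z$ and
$r$, Lemma \ref{lem:descent} gives $\osc_{\overline\B(z,r)}\Phi_k\ge\delta r$ for large $k$, which
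yields the lower bound. If $\|\nabla W(z)\|<\delta$, then $\|\nabla W_k\|<\delta$ on a fixed
neighborhood of $z$ for large $k$. By \eqref{eq:slope} and Lemma \ref{lem:obst} b), $W_k$ is harmonic
there, and (iii) follows.

\emph{Step 2: Two crossing paths.} Near $0$ the function $W$ is harmonic and, by Lemma
\ref{lem:liouville}, not constant. Thus $W=\operatorname{Re}\zeta^m$ with $m\ge2$ in a local conformal
coordinate $\zeta$ centered at $0$. Consider short arcs from $0$ along the rays
\[
\arg\zeta=0,\quad\pi/m,\quad2\pi/m,\quad3\pi/m .
\]
On these arcs $W$ is alternately positive and negative. Let $K:=L^2+1$. By Lemma
\ref{lem:liouville}, each arc can be continued, within its component of $\{W\ne0\}$, to a point where
$|W|>2K$. The two positive arcs together form a path $\Gamma^+$, and the two negative ones form a path
$\Gamma^-$. Each passes through $0$ once. They cross there and have no other common point.

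Put $\Gamma_k^\pm:=x^k+\mu_k\Gamma^\pm$. For large $k$ these paths lie in $\B(\bx,\rho)$, and
$|\Phi_k-W|\le K$ on $\Gamma^\pm$. Hence
\begin{align}
&\varphi\ge c_k-K\mu_k\ \text{ on }\Gamma_k^+,&&\varphi>c_k+K\mu_k\ \text{ at its ends},\label{eq:plus}\\
&\varphi\le c_k+K\mu_k\ \text{ on }\Gamma_k^-,&&\varphi<c_k-K\mu_k\ \text{ at its ends}.\label{eq:minus}
\end{align}

\emph{Step 3: Two valleys.} Let $\gamma_k,\gamma_k':[0,\rho]\to D$ be the curves of Lemma
\ref{lem:descent} issuing from the two ends of $\Gamma_k^-$. Along a subsequence they converge
uniformly to curves $\gamma,\gamma'$ in $D$ that start at $\bx$ and satisfy
\[
\varphi(\gamma(t))\le\varphi(\bx)-\delta t,\qquad\varphi(\gamma'(t))\le\varphi(\bx)-\delta t .
\]
So $\gamma((0,\rho])$ and $\gamma'((0,\rho])$ lie in components of $D\cap\{\varphi<\varphi(\bx)\}$
whose closures contain $\bx$. It remains to prove that these components differ.

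Otherwise there are $\eta>0$ and a path in $D$ from $\gamma(\rho)$ to $\gamma'(\rho)$ on which
$\varphi\le\varphi(\bx)-2\eta$. For large $k$, two short segments extend it to a path $\sigma_k$ in
$D$ from $\gamma_k(\rho)$ to $\gamma_k'(\rho)$ on which
$\varphi\le\varphi(\bx)-\eta<c_k-K\mu_k$. The paths $\Gamma_k^-$, $\gamma_k$, $\sigma_k$ and
$\gamma_k'$ form a closed curve $\mathcal C$ in $D$. By \eqref{eq:minus}, $\varphi<c_k-K\mu_k$ on the
last three, so by \eqref{eq:plus} they miss $\Gamma_k^+$. Thus $\Gamma_k^+$ meets $\mathcal C$ only at
$x^k$, where it crosses it once. Consequently the winding numbers of $\mathcal C$ about the two ends
of $\Gamma_k^+$ differ, and one end $q$ lies in a bounded component $V$ of
$\R^2\setminus\mathcal C$.

We have $\overline V\subset\conv\mathcal C\subset D$, and the boundary of $V$ lies in $\mathcal C$.
Moreover $\varphi(q)>c_k+K\mu_k\ge\max_{\mathcal C}\varphi$. So the maximum of $\varphi$ over
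$\overline V$ is attained in $V$. This is a local maximum in $D$, a contradiction.
\end{proof}

We now drop assumption (A) and obtain the first main result.

\begin{theorem}\label{th:plane}
Every locally Lipschitz function $f:\R^2\to\R$ has a uniform smoothing function $s$, with each
$s(\cdot,\mu)$ a polynomial, such that
\[
\gph\nabla_xs(\cdot,\mu)\to\gph\ps f\qquad(\mu\downarrow0).
\]
In particular, $G_s(x)=\ps f(x)\subset G_{s'}(x)$ for every $x\in\R^2$ and every uniform smoothing
function $s'$ for $f$.
\end{theorem}

\begin{proof}
Fix $j\in\mathbb N$. Apply Lemma \ref{lem:obst} with $\Omega=\B(0,j+1)$ to a bounded Lipschitz
function that agrees with $f$ on $\Omega$. By Propositions \ref{prop:lower} and \ref{prop:upper}, the
gradient limit of the family $u_\mu$ equals $\ps f$ on $\Omega$. As $j$ is arbitrary, $\gph\ps f$ is
closed.

By \eqref{eq:ell} with $r=\mu$, the gradients $\nabla u_\mu$ are uniformly bounded on
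$\overline\B(0,j)$ for small $\mu$. Proposition \ref{prop:upper} and compactness then show that, for
small $\mu$, the function $u=u_\mu$ satisfies
\[
|u(x)-f(x)|<1/j,\qquad\operatorname{dist}\big((x,\nabla u(x)),\gph\ps f\big)<1/j
\qquad(\|x\|\le j).
\]
The same holds for a polynomial $q_j$ that is sufficiently close to $u$ in $C^1(\overline\B(0,j))$.
Put $s(\cdot,\mu):=q_{\lceil1/\mu\rceil}$. This is a uniform smoothing function, and the outer limit
of the graphs of its gradients lies in the closed set $\gph\ps f$. Proposition \ref{prop:lower}
applies to every subsequence of $\{q_j\}$, so the inner limit contains $\gph\ps f$. The same
proposition gives the last inclusion.
\end{proof}

Comparison with mollification shows that $G_s\subset\conv\p f$, so this $s$ is gradient consistent
in the sense of Chen. For the stronger property \eqref{eq:gc} we obtain an exact criterion, in which
all epi-smoothing functions are admitted.

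\begin{corollary}\label{cor:gc}
Let $f:\R^2\to\R$ be locally Lipschitz and $X\subset\R^2$. There is an epi-smoothing function for $f$
that satisfies \eqref{eq:gc} at every $\bx\in X$ if and only if, for every $\bx\in X$,
\begin{itemize}
\item[a)] $\p^+f(\bx)\subset\p f(\bx)$, and
\item[b)] $v\in\p f(\bx)$ whenever $\bx$ is a mountain pass of $f-\ip v\cdot$.
\end{itemize}
\end{corollary}

\begin{proof}
The two conditions say that $\ps f=\p f$ on $X$. They are sufficient by Theorem \ref{th:plane}. Since
$\p f(\bx)$ is bounded, they are necessary by Lemma \ref{lem:unif} and Proposition \ref{prop:lower}.
\end{proof}

By Example \ref{ex:saddle}, condition b) does not follow from a).

\section{Functions of Many Variables}\label{sec:high}

In higher dimensions one might hope to keep Theorem \ref{th:plane} by adding saddles of higher index
to $\ps f$. We show that no enlargement works. The obstruction is carried by a whole sphere of
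vectors and is invisible at each one of them.

All bundles below are smooth bundles over $S^4$ with compact fibers, and $\cong$ denotes a fiberwise
diffeomorphism after rounding corners. We use two standard facts. Let $E=\{\psi\le0\}$ be compact,
where $0$ is a regular value of the smooth function $\psi$ on each fiber of an ambient bundle. First,
by Ehresmann's theorem, $E$ is a bundle whose type does not change under $C^1$-small perturbations of
$\psi$, or when the level is moved through fiberwise regular values. Second,
\begin{equation}\label{eq:stab}
E\times D^j\cong\{(e,w)\mid w\in\R^j,\ \psi(e)+\tfrac12\|w\|^2\le0\}.
\end{equation}
The one deep result we need concerns a construction of Hatcher.

\begin{theorem}[Hatcher's disk bundle; see \cite{GoI14,Igu02,Igu08}]\label{th:hatcher}
For some $d$ there is a bundle $H\to S^4$ with fiber $D^d$ that contains a trivial subbundle
$S^4\times D^d$, and such that $H\times D^j$ is nontrivial for every $j\ge0$.
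\end{theorem}

In these references $H$ is obtained by attaching handles to a trivial bundle, which provides the
subbundle. Its higher Franz--Reidemeister torsion in $H^4(S^4;\R)$ is shown to be nonzero. This
invariant vanishes for trivial bundles and is unchanged by taking the product with a disk, which
gives the last assertion.

Our first step is to realize such a bundle by tilting a single function.

\begin{lemma}\label{lem:tilt}
For every sufficiently large $n$ there is a polynomial $p$ on $\R^n$ with the following properties,
where $\Sigma:=S^4\times\{0\}\subset\R^5\times\R^{n-5}$.
\begin{itemize}
\item[a)] For each $v\in\Sigma$, zero is a regular value of $p-\ip v\cdot$ on $S^{n-1}$, and
$M_v:=\{x\in S^{n-1}\mid p(x)\le\ip vx\}$ is diffeomorphic to $D^{n-1}$.
\item[b)] If $M\to\Sigma$ is the bundle with fibers $M_v$, then $M\times D^1$ is nontrivial.
\end{itemize}
\end{lemma}

\begin{proof}
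Let $N:=n-5$ be large. An embedding of the manifold $H$ in $\R^N$ gives a fiberwise embedding of $H$
in $S^4\times\R^N$. The tangent bundle along the fibers of $H$ is trivial, since it is trivial on the
subbundle $S^4\times D^d$, whose inclusion is a homotopy equivalence. So the fiberwise normal bundle
is stably trivial. It is trivial when $N-d\ge5$, because $H$ is homotopy equivalent to $S^4$. A
fiberwise tubular neighborhood now gives a bundle $E\cong H\times D^{N-d}$ of $N$-disks in
$S^4\times\R^N$. Write $E=\{(\omega,z)\mid\psi(\omega,z)\le0\}$, where $\psi$ is smooth,
$\nabla_z\psi\ne0$ on $\{\psi=0\}$, and $\psi=1$ outside a compact set.

Write $x=(t,y)\in\R^5\times\R^N$ and identify $\Sigma$ with $S^4$. The coordinates
$(\omega,z)=(t/\|t\|,y/\|t\|)$ identify $S^{n-1}\setminus\{t=0\}$ with $S^4\times\R^N$. For $\eta>0$
choose a smooth function $g$ on $S^{n-1}$ with
\[
g=\|t\|\,(1+\eta\psi)\ \text{ near }E,\qquad g>\|t\|\ \text{ off }E;
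\]
it suffices to patch the first expression with the constant $2$. For $v\in S^4$, the function
$g-\ip vt$ is positive off $E$. Near $E$ it equals $\eta\|t\|$ times
\begin{equation}\label{eq:def}
\psi(\omega,z)+\frac{1-\ip v\omega}\eta .
\end{equation}
Where \eqref{eq:def} is nonpositive, $1-\ip v\omega\le\eta\max|\psi|$. For small $\eta$ we can
therefore write $\omega=\sqrt{1-\eta\|w\|^2}\,v+\sqrt\eta\,w$ there, with $w\perp v$ and $w$ bounded
independently of $\eta$. In the variables $(v,w,z)$, the function \eqref{eq:def} converges to
$\psi(v,z)+\frac12\|w\|^2$ in $C^1$ on bounded sets as $\eta\downarrow0$. Zero is a regular value of
the limit for each fixed $v$. So for small $\eta$, zero is a regular value of each $g-\ip vt$, and the
sets $\{g\le\ip vt\}$ form a bundle
\[
M\cong\{(v,w,z)\mid w\perp v,\ \psi(v,z)+\tfrac12\|w\|^2\le0\}.
\]
By \eqref{eq:stab}, its fibers are $D^N\times D^4$ with rounded corners, that is, $(n-1)$-disks. The
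map $(w,\tau)\mapsto w+\tau v$ is an isometry from $v^\perp\times\R$ onto $\R^5$. Using
\eqref{eq:stab} again, we get
\[
M\times D^1\cong E\times D^5\cong H\times D^{N-d+5},
\]
which is nontrivial. Finally, let $p$ be a polynomial close to $g$ in $C^1(S^{n-1})$.
\end{proof}

Here is the second main result.

\begin{theorem}\label{th:high}
Let $n$ be sufficiently large, and let $p$ and $\Sigma$ be as in Lemma \ref{lem:tilt}. The
semialgebraic Lipschitz function $f(x):=\|x\|\,p(x/\|x\|)$, $f(0):=0$, has the following properties.
\begin{itemize}
\item[a)] For each $v\in\Sigma$ there is a uniform smoothing function $s_v$ for $f$, with uniformly
bounded gradients, such that $G_{s_v}(x)=\{\nabla f(x)\}$ for all $x\ne0$ and $v\notin G_{s_v}(0)$.
\item[b)] If $s$ is an epi-smoothing function for $f$ with $G_s(x)=\{\nabla f(x)\}$ for all $x\ne0$,
then $G_s(0)\cap\Sigma\ne\emptyset$.
\end{itemize}
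Consequently, no epi-smoothing function $s$ for $f$ satisfies $\gph G_s\subset\gph G_{s'}$ for all
uniform smoothing functions $s'$ for $f$.
\end{theorem}

\begin{proof}
We note first that if $0$ is a regular value of a smooth function on $S^{n-1}$, then its positively
homogeneous extension $\varphi$ of degree one has no critical point in $\R^n\setminus\{0\}$. Indeed,
Euler's identity $\ip{\nabla\varphi(x)}x=\varphi(x)$ shows that a critical point would be a zero.
This applies to $\varphi_v:=f-\ip v\cdot$ for $v\in\Sigma$.

a) By the disk theorem \cite[Chapter 8, Theorem 3.1]{Hir76}, an isotopy of $S^{n-1}$ carries $M_v$ to
the hemisphere $\{x_1\le0\}$. Transport $\varphi_v|_{S^{n-1}}$ along it and then interpolate linearly
with $x_1$. After reparametrization this gives a smooth path of functions $\varphi^\tau$ on
$S^{n-1}$, $0\le\tau\le1$, from $\varphi^0=\varphi_v$ to $\varphi^1=x_1$, each having $0$ as a regular
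value. By compactness, the gradients of their homogeneous extensions have norm at least $2\kappa$ for
some $\kappa>0$. Choose a smooth function $\tau:(0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes
on $[1,\infty)$, and satisfies $|r\tau'(r)|\max|\p_\tau\varphi^\tau|\le\kappa$. This is possible
because $\int_0^1dr/r=\infty$. Put
\[
U(x):=\ip vx+\|x\|\,\varphi^{\tau(\|x\|)}(x/\|x\|),\qquad U(0):=0.
\]
Then $U$ is smooth and Lipschitz, is linear near $0$, equals $f$ for $\|x\|\ge1$, and satisfies
$\|\nabla U-v\|\ge\kappa$. Hence $s_v(x,\mu):=\mu U(x/\mu)$ has the stated properties.

b) Suppose that $G_s(0)\cap\Sigma=\emptyset$. Choose $c>0$ such that $[-c,c]$ consists of regular
values of $\varphi_v|_{S^{n-1}}$ for every $v\in\Sigma$. Since $\Sigma$ is compact, there is
$r\in(0,1)$ such that, on $\overline\B(0,r)$, we have $|\varphi_v|<c$ for all $v\in\Sigma$ and
$\nabla_xs(\cdot,\mu)\notin\Sigma$ for all small $\mu$.

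By Lemma \ref{lem:unif} and the hypothesis on $G_s$, we have $s(\cdot,\mu)\to f$ in $C^1$ on compact
subsets of $\R^n\setminus\{0\}$. Let $\chi$ be a smooth function that is supported in $\B(0,r)$ and
equals $1$ on $\B(0,r/2)$. Since $\nabla f$ avoids $\Sigma$, for small $\mu$ the function
$u:=\chi s(\cdot,\mu)+(1-\chi)f$ satisfies $\nabla u\notin\Sigma$ everywhere. Replacing
$s(\cdot,\mu)$ by a $C^1$-close smooth function, we may assume that $u$ is smooth. As
$u-\ip v\cdot$ has no critical point, its extreme values over $\overline\B(0,r)$ are taken on the
boundary, where it equals $\varphi_v$. Therefore
\[
T_v:=\{x\in D^n\mid|\varphi_v(x)|\le c\}=\{x\in D^n\mid|u(x)-\ip vx|\le c\}.
\]
We compute the bundle $T\to\Sigma$ with fibers $T_v$ in two ways.

By the first description, $T_v$ is a star-shaped neighborhood of $0$. By Euler's identity, the radial
vector field points strictly outward along all of its faces. Rounding the corners transversally to
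this field gives a smooth family of star-shaped bodies, and radial rescaling trivializes it. So $T$ is
trivial.

By the second description, $(v,x)\mapsto(v,u(x)-\ip vx)$ is a proper submersion from $T$ to
$\Sigma\times[-c,c]$. By the choice of $c$, so is its restriction to the face $\|x\|=1$. Ehresmann's
theorem gives $T\cong F\times D^1$, where $F_v=\{x\in D^n\mid\varphi_v(x)=-c\}$. Radial projection
maps $F_v$ diffeomorphically onto $\{x\in S^{n-1}\mid\varphi_v(x)\le-c\}$. Since all levels in $[-c,0]$
are regular, $F\cong M$. Thus $M\times D^1\cong T$ is trivial, contrary to Lemma \ref{lem:tilt} b).

For the last assertion, suppose that $\gph G_s\subset\gph G_{s_v}$ for all $v\in\Sigma$. Then
$G_s(0)$ misses $\Sigma$, and by Lemma \ref{lem:BH} we have $G_s(x)=\{\nabla f(x)\}$ for $x\ne0$. This
contradicts b).
\end{proof}

\section{Final Remarks}

For locally Lipschitz functions and uniform smoothing functions, the inclusion $\p f\subset G_s$ of
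\cite{BuH13} improves to $\ps f\subset G_s$. In the plane it can be improved no further, for any
function at any point, and the equality \eqref{eq:gc} extends exactly to the functions described in
Corollary \ref{cor:gc}. In high dimensions, knowing which vectors can be avoided one at a time does
not tell us which can be avoided together, and there may be no best smoothing function.

We have not computed the dimension at which Theorem \ref{th:high} begins to apply, and we do not know
whether least gradient limits always exist in $\R^3$. Our results do not address functions that fail
to be locally Lipschitz.

\end{document}
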